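# Shuffling Is Smoothing: Densities and Local Limit Laws for Constant Step-Size SGD on a Finite Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite dataset, SGD has only finitely many possible moves at each step, and its stationary law can be a fractal. Markov chain analyses in total variation therefore assume continuous noise or inject it. Emmanouilidis, Vlatakis-Gkaragkounis and Vidal inject Gaussian noise in their study of random reshuffling with Richardson–Romberg extrapolation, and ask how its effect depends on the size of the dataset. We show that the data supply the smoothing. Consider a smooth finite-sum problem with $n\gtrsim\kappa(k+d)$ components, where $\kappa$ is the condition number and $d$ the dimension. For almost every dataset and *every* sufficiently small step size $\gamma$, the unperturbed algorithm has a $C^k$ stationary density. It also converges in total variation from any absolutely continuous initialization. For strongly monotone components, the step-size threshold is independent of $n$, and sampling with replacement is covered too. Under quasi-strong monotonicity we prove a local limit theorem at scale $\gamma^{3/2}$. It gives the limit law and the exact $\Theta(\gamma^3)$ mean-squared error of the extrapolated iterate. It also shows that, as $\gamma\to0$, the injected noise moves the stationary law by $\Theta(1/n)$ in total variation.

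## 1 Introduction

Empirical risk minimization, min–max training and equilibrium computation often reduce to finding a zero $x^*$ of an average of operators $F=\frac1n\sum_iF_i$. With a constant step size $\gamma$, stochastic gradient methods settle into a stationary law $\pi_\gamma$ around $x^*$. Bias correction and statistical inference for these methods rest on a description of that law. Two quite different descriptions are in use.

▶ The first treats $\pi_\gamma$ as a *diffuse, nearly Gaussian* law. When the noise has a density, the iterates form a Harris chain and converge in total variation (Yu et al., 2021; Vlatakis-Gkaragkounis et al., 2024). Gaussian approximations are known in weak and Wasserstein senses (Pflug, 1986; Wang et al., 2026), but these cannot tell a density from a singular measure.

▶ The second treats $\pi_\gamma$ as a *fractal*. On a finite dataset, SGD is an iterated function system (Camuto et al., 2021). For $F_i(x)=x-y_i$ with balanced labels $y_i=\pm1$, sampling with replacement produces a Bernoulli convolution. This law is singular when $1/(1-\gamma)$ is a Pisot number in $(1,2)$ (Erdős, 1939). To our knowledge, it remains open whether it has a density for every small $\gamma$.

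Emmanouilidis, Vlatakis-Gkaragkounis and Vidal (2026), henceforth EVV, meet this difficulty when combining random reshuffling (RR₁) with Richardson–Romberg extrapolation (RR₂). They add Gaussian noise to make the first description available. They report that the noise seems superfluous on large datasets, and leave the dependence on dataset size open. This leads to the question:

> *When does the discrete randomness of a finite dataset, on its own, produce a smooth stationary law?* (★)

The usual tool for such questions is transversality, which generally requires strong contraction. Here the maps are close to the identity, nonlinear and non-conformal, and their images overlap heavily.

**Our contributions.** We answer (★) by differentiating the stationary iterate with respect to the data. The derivative lives in a space whose dimension grows with $n$, and we show that it is correspondingly unlikely to fall in a small ball. Integration by parts converts this into smoothness.

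> **Main Result** *(Informal; see Theorems 4.1, 4.3 and 4.5.)* If $n\ge C_0\kappa(k+d)$, then for almost every dataset and all small $\gamma$ simultaneously, unperturbed reshuffling has a $C^k$ stationary density. After centering and rescaling by $\gamma^{3/2}$, this density converges in $C^k$ to an explicit Gaussian.

⋆ *Smoothness with no exceptional step sizes.* One null set of datasets serves all small step sizes. For strongly monotone components, "small" does not depend on $n$.

⋆ *Ergodicity without injected noise.* A random initialization suffices for convergence in total variation.

⋆ *The law of RR₂⊕RR₁.* The extrapolated iterate is asymptotically Gaussian in total variation and centered at $x^*$. Its mean-squared error is $\Theta(\gamma^3)$, compared with the $\mathcal O(\gamma^2)$ bound of EVV.

⋆ *The effect of smoothing.* The perturbed and unperturbed stationary laws are at limiting distance $\Theta(1/n)$.

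## 2 Problem setup and assumptions

**Finite-sum problems.** We consider $F_1,\dots,F_n:\mathbb R^d\to\mathbb R^d$, their average $F$, and a zero $x^*$ of $F$. The Euclidean norm is $|\cdot|$.

**Assumption 2.1 (Smoothness).** Each $F_i$ is $C^\infty$ and $L$-Lipschitz.

**Assumption 2.2 (Quasi-strong monotonicity).** For some $\mu>0$ and all $x$, $\langle F(x),x-x^*\rangle\ge\mu|x-x^*|^2$.

Set $\kappa=L/\mu$. These assumptions allow non-monotone components and a non-monotone average. For step sizes independent of $n$ we use a stronger condition.

**Assumption 2.3 (Strongly monotone components).** Each $F_i$ is $\mu$-strongly monotone, with $\sup_x\|D^2F_i(x)\|\le M$ and $|F_i(x^*)|\le M$ for some $M>0$.

**Almost every dataset.** Some datasets must be excluded: if all $F_i(x^*)$ vanish, then $\pi_\gamma$ is a point mass. We consider the *tilted* operators
$$F_i^b(x)=F_i(x)+b_i,\qquad b=(b_1,\dots,b_n)\in V,$$
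and "almost every" refers to Lebesgue measure on one of three vector spaces $V$.

**Example 2.1: Random linear terms.** Take $V=(\mathbb R^d)^n$. This describes losses or games whose linear terms have a joint density.

**Example 2.2: Balanced tilts.** Take $V_0=\{b:\sum_ib_i=0\}$. Such tilts change neither $F$ nor $x^*$. Any instance can therefore be made generic by a single, arbitrarily small perturbation that preserves its solution.

**Example 2.3: Real-valued labels.** Let $a_1,\dots,a_n\in\mathbb R^d$ be such that any $d$ of them are linearly independent, and take
$$V_a=\Big\{(y_1a_1,\dots,y_na_n):\ \textstyle\sum_iy_ia_i=0\Big\}.$$
Consider least squares or a regularized generalized linear model, $F_i(x)=a_i(\psi(\langle a_i,x\rangle)-y_i)+\lambda x$. By Fubini's theorem, our results on $V_a$ hold for every such design and almost every response vector.

## 3 The algorithmic framework

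For a permutation $\omega$ of $[n]$, one epoch with step size $\gamma$ is the map
$$H^\gamma_\omega=(\mathrm{id}-\gamma F^b_{\omega(n)})\circ\cdots\circ(\mathrm{id}-\gamma F^b_{\omega(1)}).$$

**Algorithm 1 (Unperturbed SGD-RR₂⊕RR₁).** In each epoch:

1. Draw a fresh uniform permutation $\omega$.
2. Update $x^{[\gamma]}\leftarrow H^\gamma_\omega(x^{[\gamma]})$ and $x^{[2\gamma]}\leftarrow H^{2\gamma}_\omega(x^{[2\gamma]})$.
3. Report $\hat x=2x^{[\gamma]}-x^{[2\gamma]}$.

The first run alone is SGD-RR₁. For sampling with replacement, an epoch consists of $n$ independent uniform indices. All chains are observed at the ends of epochs.

*On the injected noise.* The perturbed chain of EVV, with the calibration used in their mean-squared error proof, is
$$x\leftarrow H^\gamma_\omega(x)+\gamma^2n\sigma_*\zeta,\qquad \zeta\sim\mathcal N(0,I),\qquad \sigma_*^2=\tfrac1n\textstyle\sum_i|F_i^b(x^*)|^2. \tag{1}$$
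Without $\zeta$, the chain started at a point has finite support at every time. Any smoothness must emerge in the limit.

## 4 Theoretical Guarantees

Throughout, $k\ge1$ is an integer and $C_0$ is an absolute constant.

### 4.1 Regularity Guarantees for RR₁

**Theorem 4.1.** *Let Assumptions 2.1 and 2.3 hold, and let $n\ge C_0\kappa(k+d)$. There is $\gamma_0=\gamma_0(k,d,\mu,L,M)>0$ with the following property. For almost every $b\in(\mathbb R^d)^n$ with $\max_i|b_i|<M$, for every $\gamma\in(0,\gamma_0]$, and for both reshuffling and sampling with replacement:*

*(i) the stationary law $\pi_\gamma$ is unique and has a $C^k$ density;*

*(ii) the chain converges to $\pi_\gamma$ in total variation from every absolutely continuous initial law.*

**Remark 1.** The null set does not depend on $\gamma$, so the step size may be chosen after seeing the data. Since $\gamma_0$ does not depend on $n$, the theorem includes the regime $\gamma n\gg1$.

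Both kinds of hypothesis are needed. For $F_i(x)=x-y_i$, the law lives on the affine hull of the $y_i$, so a density requires $n>d$. The step size must also shrink as $k+d$ grows.

**Proposition 4.2.** *Let Assumptions 2.1 and 2.3 hold, with $\max_i|b_i|<M$ and $\gamma\le\mu/L^2$. Put $h=2\log n/(\mu\gamma)$. If $h<d$, then $\pi_\gamma$ is singular. If $\pi_\gamma$ has a $C^k$ density, then $k+d\le h$. In particular, the density is never $C^\infty$.*

### 4.2 Limit Laws for RR₂⊕RR₁

We now assume only quasi-strong monotonicity, fix the dataset and let $\gamma\to0$. Write
$$J_i=DF_i(x^*),\quad A=DF(x^*),\quad r_i=F_i^b(x^*),\quad C_*=\tfrac1n\textstyle\sum_ir_ir_i^\top .$$
With $\beta_{ij}=J_jr_i-J_ir_j$, define
$$\Delta=-\frac1{2n}A^{-1}\sum_iJ_ir_i,\qquad \Gamma=\frac1{12}\Big(n^3AC_*A^\top+\sum_{i<j}\beta_{ij}\beta_{ij}^\top\Big),$$
$$\Sigma_{jl}=jl\int_0^\infty e^{-tnjA}\,\Gamma\,e^{-tnlA^\top}dt .$$

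**Theorem 4.3 (Local limit theorem).** *Let Assumptions 2.1 and 2.2 hold, let $n\ge C_0\kappa(k+d)$, and let $V$ be $V_0$ or $V_a$. For $p\in\{1,2\}$, consider the chain $(x^{[j\gamma]})_{j\le p}$ of Algorithm 1 on $\mathbb R^{pd}$. For almost every $b\in V$ there is $\gamma_0>0$ such that:*

*(i) both conclusions of Theorem 4.1 hold for this chain, for every $\gamma\le\gamma_0$;*

*(ii) $\Sigma=(\Sigma_{jl})_{j,l\le p}$ is positive definite, and as $\gamma\to0$ the stationary density of*
$$W_\gamma=\Big(\frac{x^{[j\gamma]}-x^*-j\gamma\Delta}{j\gamma^{3/2}}\Big)_{j\le p}$$
*converges uniformly, with its derivatives up to order $k$, to the density of $\mathcal N(0,\Sigma)$;*

*(iii) $\|\mathrm{Law}(W_\gamma)-\mathcal N(0,\Sigma)\|_{\rm TV}=\mathcal O\big(\gamma^{k/(2(k+pd+4))}\big)$.*

**Corollary 4.4.** *In this setting, let $\hat\Sigma=4(\Sigma_{11}-\Sigma_{12}-\Sigma_{21}+\Sigma_{22})\succ0$. In stationarity, $\gamma^{-3/2}(\hat x-x^*)\to\mathcal N(0,\hat\Sigma)$ in total variation, and*
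$$\mathbb E|x^{[\gamma]}-x^*|^2=|\Delta|^2\gamma^2+\mathcal O(\gamma^3),\qquad \mathbb E|\hat x-x^*|^2=(\operatorname{tr}\hat\Sigma+o(1))\,\gamma^3 .$$

**Remark 2.** This explains how the two heuristics cooperate. Reshuffling shrinks the fluctuations to order $\gamma^{3/2}$, below the bias $\gamma\Delta$. Extrapolation then recenters this narrow distribution at $x^*$.

The remaining bias is in general of order $\gamma^2$, although EVV state $\mathcal O(\gamma^3)$. Take $F_1(x)=\frac32x-1$ and $F_2(x)=\frac12x+1$. Both epoch maps have slope $1-2\gamma+\frac34\gamma^2$, and their intercepts are $-\frac12\gamma^2$ and $\frac32\gamma^2$. The stationary mean is $2\gamma/(8-3\gamma)$, with or without injected noise. Hence $\mathbb E\hat x=-\frac3{16}\gamma^2+\mathcal O(\gamma^3)$. Our proofs do not use the results of EVV.

**Theorem 4.5 (Effect of the injected noise).** *In the setting of Theorem 4.3 with $p=1$, let $\tilde\pi_\gamma$ be any stationary law of (1), and put $\theta=\lambda_{\min}(C_*)/\sigma_*^2$. For almost every $b$, the limit below exists and*
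$$\frac1{100}\min\Big\{1,\frac{4\sqrt d}{L^2n}\Big\}\ \le\ \lim_{\gamma\to0}\|\pi_\gamma-\tilde\pi_\gamma\|_{\rm TV}\ \le\ \frac{18\sqrt d}{\theta\mu^2n}.$$

**Remark 3.** If $\pi_\gamma$ were singular, this distance would be $1$. Instead it is $\Theta(1/n)$ for fixed $d,L,\mu,\theta$.

| Aspect | EVV | This work |
|---|---|---|
| Injected noise | Every epoch | None |
| Operators | Lipschitz | Smooth, almost every tilt |
| Step size | $\mathcal O(1/n)$ | Independent of $n$ in Theorem 4.1 |
| Total variation convergence | From any point | From any density |
| MSE of $\hat x$ | $\mathcal O(\gamma^2)$ | $(\operatorname{tr}\hat\Sigma+o(1))\gamma^3$ |

## 5 Conclusion

A generic dataset of size proportional to $\kappa(k+d)$ gives small-step SGD a $C^k$ stationary density. In this regime, convergence and Gaussian approximation in total variation hold for the algorithm without added noise. We leave open whether "almost every" can be replaced by an explicit condition on the data, and whether $n$ must grow with $k$.

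# Supplemental Material

## A Additional Related Literature

**Constant step sizes and reshuffling.** Dieuleveut et al. (2020) use Wasserstein contraction to construct $\pi_\gamma$ and justify extrapolation. The leading bias of reshuffling, and the idea of removing it, appear in Gürbüzbalaban et al. (2021). Its steady-state error is studied by Ying et al. (2018) and Shaw and Whalley (2025). These works concern moments and weak limits. The scale $\gamma^{3/2}$ is consistent with them and follows from linearization. Our contribution is the control of densities.

**Typical iterated function systems.** Averaging over a parameter underlies the results of Solomyak (1995) and Peres and Schlag (2000). We borrow from the latter the combination of dyadic frequency estimates with integration by parts. For almost every translation, Falconer (1988) and Jordan et al. (2007) treat affine maps of norm below $1/3$ and $1/2$, respectively. Erdős (1940) and Shmerkin and Solomyak (2016) reach weak contractions through the convolution structure of self-similar measures. Here a small-ball estimate replaces both transversality and convolution. It plays the role of the nondegeneracy estimate in Malliavin's (1978) calculus.

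**Explicit systems.** Bourgain (2012), Lindenstrauss and Varjú (2016), and Varjú (2019) obtain densities for projective or similarity maps under arithmetic or spectral-gap conditions. We know of no earlier $C^k$ result for general nonlinear finite-sum SGD.

**Limitations.** The exceptional null set is not explicit. It may contain structured data such as binary labels, so we do not settle the Bernoulli convolution problem. In Theorem 4.3, $\gamma_0$ and the implicit constants depend on the dataset. Landscapes with several attractors are not treated.

## B Proof Roadmap

Appendix C reduces smoothness to an anti-concentration estimate at one scale for the derivative of the iterate in $b$. Appendix D proves that estimate uniformly in $n$. Appendix E proves it at the Gaussian scale and derives the limit laws.

### B.1 Warm-Up: Useful Lemmas

Let $K\subset\mathbb R^D$ be a closed ball, and let $\mathcal U\subset V$ be bounded, open and convex.

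**Lemma B.1.** *Consider finitely many smooth maps $G(\cdot,b,\gamma):K\to K$, with $b\in\mathcal U$. Suppose that $\|D_zG\|\le1-c\gamma$, that $|\partial_\gamma G|\le C$, and that every other partial derivative in $(z,b)$ of order $r\ge1$ is at most $C_r\gamma$.*

*Then all $(z,b)$-derivatives of their compositions are bounded independently of the length and of $\gamma$. The $\gamma$-derivative is $\mathcal O(1/\gamma)$. Every backward composition $G_1\circ\cdots\circ G_t(z)$ converges, with all $b$-derivatives, to a limit independent of $z$.*

*Proof.* When one more map is applied, a derivative $Y$ of order $r$ becomes $D_zG\cdot Y+\mathcal O(\gamma)$. The error involves only derivatives of lower order. Sum the geometric series and induct on $r$. For $\partial_\gamma$ the error is $\mathcal O(1)$. Backward compositions converge uniformly by contraction, and their derivatives converge by Arzelà–Ascoli. ∎

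If every trajectory eventually enters $K$, the law of the backward limit is the unique stationary law (cf. Diaconis and Freedman, 1999).

**Lemma B.2.** *Let $\chi\ge0$ be smooth and compactly supported. Suppose $\|D^rf\|\le C_r$ near its support for all $r\ge2$. Then, for all $\lambda\ge1$ and all $r$,*
$$\Big|\int\chi e^{i\lambda f}\Big|\le\int\chi\,\mathbf 1\{|\nabla f|\le2\lambda^{-1/3}\}+C'_r\lambda^{-r}.$$

*Proof.* Put $\rho=\lambda^{-1/3}$. Take a smooth $\psi$ with $\mathbf 1_{|v|\le1}\le\psi(v)\le\mathbf 1_{|v|\le2}$. The amplitude $\chi\psi(\nabla f/\rho)$ gives the first term.

The remaining amplitude $a$ has $j$-th derivatives $\mathcal O(\rho^{-j})$. On its support, $v=\nabla f/|\nabla f|^2$ has $j$-th derivatives $\mathcal O(\rho^{-1-j})$. Integration by parts replaces $a$ by $i\lambda^{-1}\operatorname{div}(av)$ and gains a factor $\lambda^{-1}\rho^{-2}=\lambda^{-1/3}$. Repeat this $3r$ times. ∎

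We use two more facts. Esseen's (1966) inequality states that any random vector $S\in\mathbb R^m$ satisfies
$$\sup_y\mathbb P(|S-y|\le r)\le C_mr^m\int_{|\xi|\le1/r}|\mathbb Ee^{i\langle\xi,S\rangle}|\,d\xi. \tag{2}$$
By Taylor expansion, if $|S|\le C$ and $\operatorname{Cov}S\succeq cI$, then
$$|\mathbb Ee^{i\langle\xi,S\rangle}|\le e^{-c|\xi|^2/4}\qquad\text{for }|\xi|\le\xi_0(c,C). \tag{3}$$

## C From Anti-Concentration to Densities

Fix the exponents
$$s=k+D/2+1,\qquad \nu=k+D+2,\qquad \alpha=36\nu+2D.$$

### C.1 From One Scale to All Scales

Fix $b$ and $\gamma$. Group the steps of a chain on $K$ into blocks of equal length, numbered backward from the present. Let $g_j$ be the map of block $j$, so that the states satisfy $Z_{j-1}=g_j(Z_j)$. The derivatives $Y_j=D_bZ_j$ satisfy $(Z_{j-1},Y_{j-1})=\hat g_j(Z_j,Y_j)$, where
$$\hat g(z,Y)=\big(g(z),\ D_zg(z)\,Y+D_bg(z)\big).$$

Identify $V$ with its dual and fix a norm $\|\cdot\|$ on it. Put $\|Y\|=\sup_{|u|=1}\|Y^\top u\|$. For some radius $r_0$, give $\hat K=K\times\{\|Y\|\le r_0\}$ the metric $|z-z'|+\|Y-Y'\|$. Let $\mathcal G_j$ be the finite $\sigma$-field generated by the indices in blocks $1,\dots,j$.

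We assume the following, for some $\varepsilon\in(0,1)$ and $\Lambda\ge1$, with $\Theta=4\Lambda^2/\varepsilon$.

- **(H1)** For each block, $\hat g$ is $1$-Lipschitz on $\hat K$ and maps it into a subset of $\hat K$ of diameter at most $\varepsilon$.
- **(H2)** For each block or part of a block, $|g(z)-g(z')|\ge|z-z'|/\Lambda$ and $|D_zg(z)^\top u|\ge|u|/\Lambda$.
- **(H3)** Whenever block $j+1$ is complete, for all unit vectors $u$ and all $y\in V$,
$$\mathbb P\big(\|Y_j^\top u-y\|\le2\varepsilon\mid\mathcal G_j\big)\le\Theta^{-\alpha}.$$

**Lemma C.1.** *Let $\rho\le\varepsilon$, and suppose the chain has at least $1+\log(1/\rho)/\log\Theta$ complete blocks. Then, for all unit vectors $u$ and all $y$,*
$$\mathbb P(\|Y_0^\top u-y\|\le\rho)\le C_K\,\rho^{18\nu}.$$

*Proof.* Let $p_j(\rho)$ be the supremum of
$$\mathbb P\big(|Z_j-z|\le\rho,\ \|Y_j^\top u-y\|\le\rho\mid\mathcal G_j\big)$$
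over $z,u,y$ and the atoms of $\mathcal G_j$. We claim that
$$p_j(\rho)\le\Theta^{-\alpha}\,p_{j+1}(4\Lambda^2\rho)\qquad(\rho\le\varepsilon). \tag{4}$$

Fix $z,u,y$ and an atom. Call a realization $g$ of block $j+1$ *admissible* if $\hat g(z',Y')$ satisfies both constraints for some $(z',Y')\in\hat K$. By (H1), admissibility forces $\|Y_j^\top u-y\|\le2\varepsilon$. By (H3), it has conditional probability at most $\Theta^{-\alpha}$.

Now fix an admissible $g$ and such a pair $(z',Y')$. Suppose that $(Z_j,Y_j)$ also satisfies both constraints. By (H2), $|Z_{j+1}-z'|\le2\Lambda\rho$. By (H1), $\hat g(z',Y_{j+1})$ is then within $2\Lambda\rho$ of $(Z_j,Y_j)$. Comparing it with $\hat g(z',Y')$ gives
$$\|(Y_{j+1}-Y')^\top D_zg(z')^\top u\|\le2\Lambda\rho+2\rho\le4\Lambda\rho .$$
Let $u'$ be the unit vector in the direction $D_zg(z')^\top u$. By (H2), $\|(Y_{j+1}-Y')^\top u'\|\le4\Lambda^2\rho$. Since $z',Y',u'$ are $\mathcal G_{j+1}$-measurable, (4) follows.

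Let $J\ge1$ be maximal with $\rho\le\varepsilon\Theta^{-(J-1)}$. Then $\rho>\varepsilon\Theta^{-J}\ge\Theta^{-2J}$. Applying (4) $J$ times gives $p_0(\rho)\le\Theta^{-\alpha J}\le\rho^{\alpha/2}$. Finally, cover $K$ by $C_K\rho^{-D}$ balls of radius $\rho$, and use $\alpha/2-D=18\nu$. ∎

### C.2 Fourier Decay for All Step Sizes

For a random vector $W\in\mathbb R^D$ and $R\in\{1,2,4,\dots\}$, define
$$e_R(W)=\Big(\int_{R\le|\xi|\le2R}|\mathbb Ee^{i\langle\xi,W\rangle}|^2d\xi\Big)^{1/2}.$$
By Cauchy–Schwarz,
$$e_R(W)=\mathcal O(R^{-s})\quad\Longrightarrow\quad\int_{R\le|\xi|\le2R}|\xi|^k\,|\mathbb Ee^{i\langle\xi,W\rangle}|\,d\xi=\mathcal O(1/R). \tag{5}$$
If this holds for all large $R$, Fourier inversion gives a $C^k$ density.

**Lemma C.2.** *Let $W(b,\gamma)$ be random vectors indexed by $b\in\mathcal U$ and $\gamma$ in an interval $I\subset(0,1]$. Suppose that, with uniform constants:*

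*(a) $\|D_b^rW\|\le C_r$ for all $r\ge2$;*

*(b) $W$ is locally Lipschitz in $\gamma$ with constant $C\gamma^{-3/2}$;*

*(c) $\mathbb P(|\nabla_b\langle u,W\rangle-y|\le\rho)\le C\rho^{18\nu}$ for all unit $u$, all $y$ and all $\rho>0$.*

*Then for almost every $b$ and all sufficiently large dyadic $R$,*
$$\sup\{e_R(W(b,\gamma)):\gamma\in I,\ \gamma\ge R^{-2\nu}\}\le CR^{-s}.$$

*Proof.* Take a cutoff $\chi\ge0$ supported in $\mathcal U$, and let $W'$ be an independent copy of the family $W$. For $\xi=\lambda u$, apply Lemma B.2 in the variable $b$ to $f=\langle u,W-W'\rangle$. Taking expectations and using (c) conditionally on $W'$, we get
$$\int\chi(b)\,|\mathbb Ee^{i\langle\xi,W\rangle}|^2db=\mathbb E\int\chi e^{i\lambda f}db\le C|\xi|^{-6\nu}.$$
For each $\gamma$, the set of $b\in\{\chi=1\}$ with $e_R>R^{-s}$ therefore has measure at most $CR^{2s+D-6\nu}=CR^{-4\nu-2}$.

Take an $R^{-4\nu}$-net of $I\cap[R^{-2\nu},1]$. The union of these sets over the net has measure $\mathcal O(R^{-2})$. By Borel–Cantelli, almost every $b\in\{\chi=1\}$ avoids it for all large dyadic $R$. By (b), moving $\gamma$ to the nearest net point changes $e_R$ by at most
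$$CR^{D/2}\cdot R\cdot R^{3\nu}\cdot R^{-4\nu}=CR^{-s}.$$
Exhaust $\mathcal U$ by countably many sets $\{\chi=1\}$. ∎

### C.3 Assembling the Lemmas

**Proposition C.3.** *Suppose that for all $b\in\mathcal U$ and $\gamma\le\gamma_0$, the steps are diffeomorphisms of $\mathbb R^D$ satisfying the hypotheses of Lemma B.1, and every trajectory enters the interior of $K$ and stays there. Suppose (H1)–(H3) hold, with $\Lambda$ and $1/\varepsilon$ bounded when $\gamma$ is bounded away from zero. Then, for almost every $b$, both conclusions of Theorem 4.1 hold for every $\gamma\le\gamma_0$.*

*Proof.* It suffices to treat an interval $I=[\gamma_1,\gamma_0]$, allowing constants to depend on $\gamma_1$. Lemmas B.1 and C.1 verify (a)–(c) for the backward limit $Z$. Lemma C.2 and (5) give (i).

For (ii), let $Z^{(t)}$ be the state after $t$ epochs, started from a fixed smooth density supported in the interior of $K$. We claim that, for almost every $b$,
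$$\sup_{t\ge0,\ \gamma\in I}e_R(Z^{(t)})=\mathcal O(R^{-s}). \tag{6}$$
For $t\ge C\log R$, contraction couples $Z^{(t)}$ to within $R^{-\nu}$ of $Z$. The two values of $e_R$ then differ by $\mathcal O(R^{-s})$. For smaller $t$, let $J$ be the number of complete blocks and distinguish two cases.

- *Case $\Lambda^{J+1}<R^{1/3}/2$.* Apply Lemma B.2 in the initial point. By (H2) its first term vanishes, so $e_R(Z^{(t)})=\mathcal O(R^{-s})$ for every $b$.
- *Case $\Lambda^{J+1}\ge R^{1/3}/2$.* The proof of Lemma C.2 needs (c) only for $\rho\asymp R^{-1/3}$. For this, Lemma C.1 requires at most $\log R/(6\log\Lambda)+\mathcal O(1)$ blocks, because $\Theta\ge\Lambda^2$. For large $R$ these are available, so the measure bound $CR^{-4\nu-2}$ holds for $Z^{(t)}$.

The additional union over $\mathcal O(\log R)$ values of $t$ preserves summability. This proves (6).

By (5) and (6), the characteristic functions of $Z^{(t)}$ have uniformly integrable tails. They converge pointwise, so the densities converge uniformly, and hence in total variation.

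Apply this to a countable family of smooth densities that is $L^1$-dense among densities on $K$. Any absolutely continuous initial law stays absolutely continuous and eventually has arbitrarily little mass outside $K$. Since Markov kernels do not increase total variation, (ii) follows. ∎

## D Proof of Regularity (Theorem 4.1 and Proposition 4.2)

In Sections D.1 and D.2, constants and the meaning of "small $\gamma$" depend only on $k,d,\mu,L,M$.

### D.1 Contraction Estimates

Take $D=d$, $\mathcal U=\{\max_i|b_i|<M\}$ and $\|y\|=\max_i|y_i|$. Write $Y^{(i)}=\partial Z/\partial b_i$, so that $\|Y\|=\max_i\|Y^{(i)}\|$.

For $\gamma\le\mu/L^2$, each step $\mathrm{id}-\gamma F_j^b$ contracts by $1-\gamma\mu/2$ and moves $x^*$ by at most $2\gamma M$. The ball $K$ of radius $8M/\mu$ about $x^*$ is therefore invariant, and its interior absorbs every trajectory. For $\gamma L<1$ the steps are diffeomorphisms. A step with index $j$ sends
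$$Y^{(i)}\longmapsto(I-\gamma DF_j(x))Y^{(i)}-\gamma\mathbf 1_{i=j}I,$$
which preserves $\|Y\|\le r_0:=2/\mu$. On $\hat K$, each step contracts the metric $\max\{1,8M/\mu^2\}|x-x'|+\|Y-Y'\|$ by the factor $1-\gamma\mu/4$.

Use blocks of $\lceil12\log(1/\gamma)/(\gamma\mu)\rceil$ steps. For small $\gamma$, (H1) holds with $\varepsilon=C\gamma^3$, where $C\ge1$. Each step multiplies distances by at least $1-\gamma L\ge e^{-2\gamma L}$, so (H2) holds with $\Lambda=3\gamma^{-24\kappa}$. Consequently $\Theta\le\gamma^{-52\kappa}$.

### D.2 Verification of (H3)

Put $q=\lceil16(52\kappa\alpha+4d)\rceil$, and take $C_0$ large enough that $n\ge2q$. Consider the window of the last $T=\lfloor\gamma^{-1/4}\rfloor$ steps of the block. Let $j_1,\dots,j_T$ be its indices, $g$ its map, and $(x,Y')$ the state entering it. The outgoing derivative is
$$Y^{(i)}=D_xg(x)Y'^{(i)}-\gamma\sum_{\tau:j_\tau=i}\ \prod_{t>\tau}\big(I-\gamma DF_{j_t}(x_{t-1})\big),$$
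where later factors stand on the left and $|x_t-x|\le C\gamma T$. Define
$$v=D_xg(x)^\top u,\qquad c_j=u^\top DF_j(x)u\in[\mu,L],$$
$$n_i=\#\{\tau:j_\tau=i\},\qquad S_i=\sum_{\tau:j_\tau=i}\ \sum_{t>\tau}c_{j_t}.$$
Expanding the products gives
$$u^\top Y^{(i)}u=v^\top Y'^{(i)}u-\gamma n_i+\gamma^2S_i+\mathcal O(\gamma^3T^3).$$

Condition on all randomness outside the window, which fixes $(x,Y')$. The vector $v$ lies in the unit ball, which has a $\gamma^3$-net of at most $(3/\gamma^3)^d$ points. Each net point determines numbers $w_1,\dots,w_n$. The event $\|Y^\top u-y\|\le2\varepsilon$ implies that, for some net point,
$$|-\gamma n_i+\gamma^2S_i-w_i|\le C\gamma^{9/4}\qquad\text{for all }i. \tag{7}$$
We show that, for fixed $(w_i)$, the probability of (7) is at most $CT^{-q/4}$.

**With replacement.** Since $\gamma^2S_i\le L\gamma^{3/2}$, (7) determines all the counts $n_i$. Divide $[n]$ into $q+1$ nearly equal classes. The class counts are multinomial, with largest atom at most $CT^{-q/2}$.

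**With reshuffling.** Epoch boundaries cut the window into pieces. Conditionally, these are independent uniform orderings of known sets. The $n_i$ are thus fixed, and (7) confines each $S_i$ to an interval of length less than $\mu$.

*Case $n\ge T^{1/4}$.* Some piece has length at least $\min\{n,T/2\}\ge T^{1/4}$. Condition on the other pieces. For $i$ in this piece, $S_i$ is a constant plus the sum of $c_j$ over the indices that follow $i$ within the piece.

Take two distinct orderings, and let $i$ occupy, in the first, the last position at which they differ. Then $S_i$ is larger by at least $\mu$ in the second. At most one ordering therefore satisfies (7). The probability is at most $1/\lceil T^{1/4}\rceil!\le CT^{-q/4}$.

*Case $n<T^{1/4}$.* The window contains at least $T/n-2$ complete epochs. For $l\le q$, let $m_l$ count those in which $2l-1$ and $2l$ are adjacent. Adjacency has probability $2/n$, so $\mathbb Em_l\ge2\sqrt T-2$. By Chernoff's bound, all $m_l\ge\sqrt T$ except with probability $qe^{-c\sqrt T}$.

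Condition on everything except the internal orders of these adjacent pairs. Those orders are independent fair coins. Each $S_{2l}$ is then a constant plus $c_{2l-1}\operatorname{Bin}(m_l,1/2)$, independently over $l$. The probability of (7) is at most $T^{-q/4}+qe^{-c\sqrt T}$.

Summing over the net bounds the probability in (H3) by
$$C\gamma^{q/16-3d}\le\gamma^{q/16-4d}\le\gamma^{52\kappa\alpha}\le\Theta^{-\alpha}.$$
Proposition C.3 now proves Theorem 4.1. ∎

### D.3 Proof of Proposition 4.2

There are at most $n^{nt}$ equally likely index sequences for $t$ epochs. Each maps $K$ to a set of diameter at most $\rho_t=Ce^{-tn\mu\gamma/2}$. These sets cover the support of $\pi_\gamma$, and each has mass at least $n^{-nt}\asymp\rho_t^h$. If $h<d$, the support is therefore Lebesgue-null.

At a boundary point of the compact support, a $C^k$ density vanishes together with its derivatives up to order $k$. The ball of radius $\rho_t$ about that point has mass $\mathcal O(\rho_t^{k+d})$. It contains one of the covering sets, so $k+d\le h$. ∎

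## E Proof of the Limit Laws (Theorems 4.3 and 4.5, Corollary 4.4)

Translate so that $x^*=0$, set $D=pd$, and fix a ball $\mathcal U\subset V$. Give $V$ its Euclidean norm. Constants may now depend on the dataset and on $\mathcal U$, but not on $\gamma$ or the permutations. Assumption 2.2 gives $\langle Av,v\rangle\ge\mu|v|^2$.

### E.1 Expansion of the Epoch Map

The tilts are balanced, so Taylor's formula in $\gamma$ gives
$$H^\gamma_\omega(x)=x-n\gamma F(x)+\gamma^2Q_\omega(x,b,\gamma),$$
with $Q_\omega$ jointly smooth. The Lipschitz assumption gives $|Q_\omega|\le C(1+|x|)$ globally. Moreover,
$$N_\omega:=Q_\omega(0,b,0)=\sum_{\tau<t}J_{\omega(t)}r_{\omega(\tau)}$$
is affine in $b$. Let $P_\omega:V\to\mathbb R^d$ be its linear part.

Since $\sum_ir_i=0$, we have $\mathbb EN_\omega=-\frac12\sum_iJ_ir_i=nA\Delta$. Let $s_{ij}=1$ if $i$ precedes $j$, and $s_{ij}=-1$ otherwise. Then $N_\omega-\mathbb EN_\omega=\frac12\sum_{i<j}s_{ij}\beta_{ij}$. Signs of disjoint pairs are uncorrelated, and $\mathbb Es_{ij}s_{il}=1/3$ for distinct $i,j,l$. Together with $\sum_j\beta_{ij}=nAr_i$, this gives $\operatorname{Cov}N_\omega=\Gamma$.

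The first $d$ tilts, or labels, can be chosen freely, because the next $d$ can restore balance. Hence $\det(r_1,\dots,r_d)$ is a nonzero polynomial on $V$. It follows that $C_*\succ0$ and $\Gamma\succ0$ for almost every $b$.

Use the state $z=(x^{[j\gamma]}/(j\gamma))_{j\le p}$. Define
$$\mathcal A=\operatorname{diag}(njA)_{j\le p},\quad B=I-\gamma\mathcal A,\quad \mathbf N_\omega=(jN_\omega)_{j\le p},\quad \mathbf P_\omega=(jP_\omega)_{j\le p}.$$
One epoch becomes
$$G_\omega(z)=Bz+\gamma\mathbf N_\omega+\gamma^2E_\omega(z,b,\gamma). \tag{8}$$
Here $E_\omega$ is jointly smooth up to $\gamma=0$. Globally $|E_\omega|\le C(1+|z|^2)$, because $|F(x)-Ax|\le C|x|^2$ and $|Q_\omega-N_\omega|\le C(|x|+\gamma)$.

For small $\gamma$, Assumption 2.2 yields the global bound
$$|G_\omega(z)|\le(1-n\mu\gamma/2)|z|+C\gamma. \tag{9}$$
A large ball $K$, independent of $\gamma$, is therefore invariant, and its interior is absorbing.

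The action of an epoch on pairs is $(z,Y)\mapsto(Bz+\gamma\mathbf N_\omega,\,BY+\gamma\mathbf P_\omega)$, up to an error $\mathcal O(\gamma^2)$ in $C^1$ on bounded sets. Also $\|B\|\le1-n\mu\gamma+\mathcal O(\gamma^2)$ and $\|\mathcal A\|\le2nL$. Choose $r_0$ large and then $\gamma$ small. Each epoch then preserves $\hat K$ and contracts it by $e^{-n\mu\gamma/2}$, while $G_\omega$ multiplies distances in $K$ by at least $e^{-3nL\gamma}$.

Use blocks of $\ell=\lceil2\log(1/\gamma)/(n\mu\gamma)\rceil$ epochs. Then (H1) and (H2) hold with $\varepsilon=C\gamma$ and $\Lambda=2\gamma^{-6\kappa}$, and $\Theta\le\gamma^{-14\kappa}$.

### E.2 Anti-Concentration at the Gaussian Scale

Put $m=n-2d+1$.

**Lemma E.1.** *For every nonzero $v\in\mathbb R^d$, the covariance of $P_\omega^\top v$ has rank at least $m$.*

*Proof.* If $h\in V$ is in its kernel, then $\langle v,P_\omega h\rangle$ does not depend on $\omega$. Swapping two adjacent indices shows that $\langle v,J_jh_i-J_ih_j\rangle=0$ for all $i,j$. Sum over $j$ and use $\sum_jh_j=0$ to obtain
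$$\langle A^\top v,h_i\rangle=0\qquad\text{for every }i.$$
Before imposing balance, at least $n-d+1$ of these linear conditions are independent. For $V_a$, this holds because $A^\top v\ne0$ is orthogonal to at most $d-1$ of the $a_i$. Imposing balance reduces the rank by at most $d$. ∎

For a unit vector $u=(u_j)_{j\le p}$, put $w(u)=\sum_jju_j$ and $v_t=w((B^\top)^tu)$. Then
$$\mathbf P_\omega^\top(B^\top)^tu=P_\omega^\top v_t,\qquad \langle u,B^t\mathbf N_\omega\rangle=\langle v_t,N_\omega\rangle.$$

The vectors $w(u)$ and $w(e^{-\mathcal A^\top}u)$ cannot both vanish. This is clear for $p=1$. For $p=2$ it would give $u_1=-2u_2$ and $(I-e^{-nA^\top})u_2=0$, hence $u=0$. By compactness, one of them, say $\bar v$, has norm at least a fixed $c>0$. Since $(B^\top)^t=e^{-t\gamma\mathcal A^\top}+\mathcal O(\gamma)$ for $t\le2/\gamma$, for every $\eta>0$ and all small $\gamma$,
$$\#\{t<\ell:\ |v_t-\bar v|\le\eta\}\ge c_\eta/\gamma . \tag{10}$$

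**Lemma E.2.** *Start a block at any point of $\hat K$. Its outgoing derivative $Y$ satisfies, for all $\rho>0$,*
$$\sup_{u,y}\mathbb P(|Y^\top u-y|\le\rho)\le C\big((\rho+\gamma)/\sqrt\gamma\big)^m .$$

*Proof.* Number the permutations backward. Since $\|B\|^\ell\le\gamma$, (8) gives
$$Y^\top u=\gamma\sum_{t<\ell}P_{\omega_t}^\top v_t+\mathcal O(\gamma).$$
Project onto the span of the top $m$ eigenvectors of $\operatorname{Cov}(P_\omega^\top\bar v)$. By Lemma E.1 and compactness, the corresponding eigenvalues are uniformly bounded below. By (10) with small $\eta$, at least $c/\gamma$ of the independent projected summands have covariance $\succeq cI$.

By (3), the projected sum has characteristic function at most $e^{-c|\xi|^2/\gamma}$ in modulus for $|\xi|\le\xi_0$. Apply (2) to that sum with $r=\rho/\gamma+C$, where $C\ge1/\xi_0$. ∎

Take $C_0$ large enough that $m\ge42\kappa\alpha$. Lemma E.2 bounds the probability in (H3) by $C\gamma^{m/2}\le\gamma^{m/3}\le\Theta^{-\alpha}$. Proposition C.3 proves Theorem 4.3(i).

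### E.3 Proof of Theorem 4.3(ii)–(iii) and Corollary 4.4

Let $Z$ be the backward limit, and put $\bar z=\mathcal A^{-1}\mathbb E\mathbf N_\omega=(\Delta)_{j\le p}$. Then $W_\gamma=(Z-\bar z)/\sqrt\gamma$. Iterating (8) gives
$$W_\gamma=U_\gamma+\mathcal O(\sqrt\gamma),\qquad U_\gamma=\sqrt\gamma\sum_{t\ge0}B^t(\mathbf N_{\omega_t}-\mathbb E\mathbf N_\omega). \tag{11}$$
By Lemma B.1, the error is $\mathcal O(\sqrt\gamma)$ together with all its $b$-derivatives.

**High frequencies.** We apply Lemma C.2 on $I=(0,\gamma_0]$. Condition (a) holds because $U_\gamma$ is affine in $b$. Condition (b) follows from Lemma B.1.

Condition (c) concerns a ball of radius $\rho\sqrt\gamma$ for $Y^\top u$. For $\sqrt\gamma\le\rho\le1$, Lemma E.2 gives the bound $C\rho^m\le C\rho^{18\nu}$. For $\rho<\sqrt\gamma$, Lemma C.1 applies. Thus, for almost every $b$, $e_R(W_\gamma)=\mathcal O(R^{-s})$ uniformly over $\gamma\ge R^{-2\nu}$.

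**Low frequencies.** Fix such a $b$ with $\Gamma\succ0$. By (3) and (10),
$$|\mathbb Ee^{i\langle\xi,U_\gamma\rangle}|\le e^{-c|\xi|^2}\qquad\text{when }\sqrt\gamma|\xi|\le c. \tag{12}$$
For large $R$ and $\gamma<R^{-2\nu}$, (11) and (12) give
$$e_R(W_\gamma)\le CR^{D/2}\big(e^{-cR^2}+R\sqrt\gamma\big)\le CR^{-s}.$$
Combining the two ranges,
$$\sup_{\gamma\le\gamma_0}e_R(W_\gamma)=\mathcal O(R^{-s}). \tag{13}$$

**The limit.** A Riemann sum gives $\operatorname{Cov}U_\gamma=\Sigma+\mathcal O(\gamma)$. The third absolute moments of the summands of $U_\gamma$ add up to $\mathcal O(\sqrt\gamma)$. Replacing the summands one at a time by Gaussians, and using (11), we obtain
$$\big|\mathbb Ee^{i\langle\xi,W_\gamma\rangle}-e^{-\xi^\top\Sigma\xi/2}\big|\le C\sqrt\gamma\,(1+|\xi|^3). \tag{14}$$
Letting $\gamma\to0$ in (12) shows that $\Sigma\succ0$. By (5), (13) and (14), the characteristic functions converge in $L^1((1+|\xi|^k)d\xi)$. This proves (ii).

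Split the Fourier inversion integral at radius $R$. The two densities differ uniformly by at most $C(\sqrt\gamma R^{D+3}+R^{-k-1})$. With $R\asymp\gamma^{-1/(2(k+D+4))}$, this is $\mathcal O(\gamma^{(k+1)/(2(k+D+4))})$. The total variation distance is at most the integral of this bound over the ball of radius $\log(1/\gamma)$, plus the Gaussian mass outside that ball. This proves (iii). Exhausting $V$ by balls completes the proof of Theorem 4.3.

Finally, $x^{[\gamma]}=\gamma\Delta+\gamma^{3/2}W_{\gamma,1}$ and $\hat x=2\gamma^{3/2}(W_{\gamma,1}-W_{\gamma,2})$. Corollary 4.4 follows from (iii) and (11). ∎

### E.4 Proof of Theorem 4.5

Take $p=1$. In the variable $z$, the chain (1) is $z\mapsto G_\omega(z)+\gamma n\sigma_*\zeta$. By (9), its stationary laws have fourth moments bounded uniformly in $\gamma$.

Start this chain in stationarity. Compare it with the linear chain obtained by deleting $\gamma^2E_\omega$ from (8), started from the same law. Given the state and the permutation, the two transitions are Gaussians with relative entropy $\gamma^2|E_\omega|^2/(2n^2\sigma_*^2)$. Over $\ell$ epochs, the total relative entropy is therefore
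$$\mathcal O(\ell\gamma^2)=\mathcal O(\gamma\log(1/\gamma)).$$
By Pinsker's inequality, the terminal laws are at total variation distance $o(1)$.

For the linear chain, $(z_\ell-\bar z)/\sqrt\gamma$ is a sum of two independent vectors. Since $\|B\|^\ell\le\gamma$, the first converges weakly to $\mathcal N(0,\Sigma)$, as in (14). The second is a centered Gaussian whose covariance tends to
$$\Sigma'=n^2\sigma_*^2\int_0^\infty e^{-tnA}e^{-tnA^\top}dt\succ0 .$$
The densities of the sums converge pointwise, so the sums converge in total variation to $\mathcal N(0,\Sigma+\Sigma')$. Together with Theorem 4.3, this gives
$$\lim_{\gamma\to0}\|\pi_\gamma-\tilde\pi_\gamma\|_{\rm TV}=\|\mathcal N(0,\Sigma)-\mathcal N(0,\Sigma+\Sigma')\|_{\rm TV}.$$

We have $\sum_{i<j}|\beta_{ij}|^2\le2n^2L^2\sigma_*^2$, and so
$$\tfrac1{12}n^3\mu^2\theta\sigma_*^2I\preceq\Gamma\preceq\tfrac14n^3L^2\sigma_*^2I .$$
The eigenvalues $\lambda_i$ of $\Sigma^{-1}\Sigma'$ thus lie between $4/(L^2n)$ and $12/(\theta\mu^2n)$. By Devroye et al. (2018, Theorem 1.1), the distance between the two Gaussians lies between $\frac1{100}$ and $\frac32$ times $\min\{1,(\sum_i\lambda_i^2)^{1/2}\}$. Both bounds follow. ∎
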